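# Exact Generation of Random Variables from First-Order Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Von Neumann remarked that his method for the exponential distribution could be adapted to any first-order differential equation. We consider distribution functions on $[0,1]$ defined by nonlinear systems whose right side obeys known bounds and is available only through evaluations. Time is measured in real arithmetic. If the right side is bounded and Lipschitz, an exact deviate can be generated in bounded expected time. More generally, let it have Hölder smoothness $\alpha>0$ in all variables and $\beta\ge\max(\alpha,1)$ in the dependent variables. The moment of order $\alpha$ of the running time can be bounded uniformly. If the density has a known positive lower bound, so can any moment of order less than $\beta(\alpha+\frac12)$. When the known bounds are sufficiently loose, no algorithm improves either exponent.

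## 1. Introduction

Von Neumann [15] ended his account of exponential deviates by saying that the method "can be modified to yield a distribution satisfying any first-order differential equation." Forsythe [5] carried this out for densities $e^{-G}$, that is, for the linear equation $p'+G'p=0$ with $G$ known; see Brent [1]. Monahan [14] replaced the exponential by other power series, and further special functions have been treated since [4], [11]. All of these methods start from an expansion of the solution. Here only the equation is given, and it need be neither linear nor analytic. Our algorithms do not use von Neumann's runs, but like his they obtain an exact result from uniform deviates and arithmetic.

For $r=m+r_0$, with $m\ge0$ an integer and $0<r_0\le1$, let $\|f\|_{(r)}$ be the largest of the suprema of the derivatives of $f$ of order at most $m$ and the $r_0$-Hölder constants of those of order $m$. Thus $r=1$ means bounded and Lipschitz. Fix $d\ge1$, $\alpha>0$, $\beta\ge\max(\alpha,1)$ and $L,c>0$. Call $f:[0,1]\times\mathbb R^d\to\mathbb R^d$ *admissible* if
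$$\|f\|_{(\alpha)}\le L,\qquad \|f(x,\cdot)\|_{(\beta)}\le L\quad\text{for all }x.$$
Let $y$ solve
$$y'=f(x,y),\qquad y(0)=0. \tag{1}$$
Let $F$ be the first coordinate of $y$, and let $p=F'$. The desired distribution function (df) is $F(x)/F(1)$. Equations of higher order, or for the density, are put in this form by adding coordinates. There are two classes of interest:

- $\mathcal N$, the admissible $f$ for which $p\ge0$ and $F(1)\ge c$;
- $\mathcal P$, the admissible $f$ for which $p\ge c$.

An algorithm is *exact* on a class if, for every $f$ in the class, it halts with probability one and delivers a deviate with the desired df. Let $N$ be the number of evaluations of $f$, and let $T$ be the total time. Evaluations, uniform deviates, real arithmetic operations, comparisons, integer parts and memory accesses each take unit time. A program may contain finitely many constants depending on the fixed parameters. The letter $C$ denotes constants that depend on these parameters and on the moment considered, but never on $f$. Put
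$$\gamma=\beta(\alpha+\tfrac12).$$

**Theorem 1.** (a) *There is an algorithm, exact on $\mathcal N$, with $ET^\alpha\le C$. In particular, the expected time is bounded when $\alpha=\beta=1$.*

(b) *For every $0<s<\gamma$ there is an algorithm, exact on $\mathcal P$, with $ET^s\le C$.*

**Theorem 2.** *Let $c\le\frac12$ and let $L$ be sufficiently large in terms of $\alpha$ and $\beta$. Allow arbitrary measurable computation and randomization between evaluations.*

(a) *Every algorithm exact on $\mathcal N$ has $\sup_{f\in\mathcal N}EN^s=\infty$ for all $s>\alpha$.*

(b) *For every algorithm exact on $\mathcal P$ there is one $f\in\mathcal P$ with $EN^s=\infty$ for all $s>\gamma$.*

The best earlier general method known to us compares a uniform deviate with ever tighter bounds on $p(X)$, as in Devroye's series method [3, Section IV.5]. The optimal deterministic error for (1) after $n$ evaluations is of order $n^{-\alpha}$ [10]. This gives the moments of order less than $\alpha$, and for Lipschitz equations it misses the mean. Randomized solvers attain a root mean square error of order $n^{-\alpha-1/2}$ [7], [2], but this is not a bound that holds with certainty. Their bias can be removed by choosing the accuracy at random [16]. The resulting estimates need not be bounded or nonnegative, however, and so cannot serve as acceptance probabilities; see [9], [12].

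The closest sharp result concerns a different problem. Holtz, Nazarov and Peres [8] showed that a Hölder function of nonintegral order $\beta$ of the bias of a coin, with values in $(0,1)$, can be simulated with tails $n^{-\beta/2}$, and they proved a converse. That exponent is the formal value of $\gamma$ at $\alpha=0$.

Section 2 gives a bounded unbiased estimate of the result of a long Euler recursion, usually after inspecting few of its steps. This is applied to (1) in Section 3 and turned into generators in Section 4. Theorem 2 is proved in Section 5, and Section 6 contains examples.

## 2. An Unbiased Form of Euler's Method

Let $\|\psi\|_j=\max_{0\le k\le j}\sup|D^k\psi|$, with operator norms on derivatives. Fix $s>0$, $0<\eta<1$, and positive integers $b$ and $d'$. Put
$$B=b+d'(b+4),\qquad m=\lceil Bs\rceil,\qquad K=\lceil m/\eta\rceil,\qquad J=2K.$$
Let $0<\delta\le1$, $1\le\Lambda\le1/\delta$ and $h=1/M$, where $M\le\delta^{-b}$ is a positive integer. These numbers and $\delta^\eta$ are taken as given.

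Suppose that $G_0,\dots,G_{M-1}:\mathbb R^{d'}\to\mathbb R^{d'}$ and $\phi:\mathbb R^{d'}\to\mathbb R$ are of class $C^J$, can each be evaluated in time $A$, and satisfy
$$|G_i|\le A\Lambda,\qquad \|DG_i\|_{J-1}\le A,\qquad \|\phi\|_J\le A. \tag{2}$$
Define $\zeta_0=0$ and $\zeta_{i+1}=\zeta_i+hG_i(\zeta_i)$. In this section $C$ depends only on $s,\eta,b,d',A$.

**Lemma 1.** (a) *A deviate $W$ with $EW=\phi(\zeta_M)$ and $|W|\le C$ can be generated in a time satisfying $ET^s\le C(\Lambda^2\delta^{-2\eta})^s$.*

(b) *If $0\le\phi\le1$, a Bernoulli deviate whose mean $q$ satisfies $|q-\phi(\zeta_M)|\le\delta^\eta/2$ can be generated with the same time bound. The number $q$ can be computed exactly in time $C\delta^{-B}$.*

The construction uses three known devices: Euler steps at random times (compare [13]), extrapolation of expected values [18], and dithered rounding [6]. Extrapolation makes the bias smaller than any prescribed power of $\delta$. Rounding makes the bias exactly computable, at a cost whose exponent $B$ does not depend on that power. A rare exact correction is then both bounded and cheap.

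The first algorithm has a parameter $0<t\le1$.

**Algorithm R$(t)$.**

1. $\tau\leftarrow h+t$; $z\leftarrow0$.
2. For $i=0,\dots,M-1$, make the following move independently with probability $h/\tau$. Generate a vector $S$ whose coordinates are independent sums of $K$ uniform deviates, and set $z\leftarrow z+\tau t\lfloor G_i(z)/t+S\rfloor$, taking integer parts by coordinates.
3. Deliver $\phi(z)$.

Let $\hat v(t)$ be the mean of the output.

**Algorithm E.**

1. $t\leftarrow\delta^\eta/(K\Lambda^2)$. For $l=1,\dots,K$, generate $Y_l$ by R$(lt)$.
2. $W\leftarrow\sum_{l=1}^K(-1)^{l-1}\binom Kl Y_l$.
3. With probability $\delta^m$, compute
$$\rho=\phi(\zeta_M)-\sum_{l=1}^K(-1)^{l-1}\binom Kl\hat v(lt)$$
and set $W\leftarrow W+\rho/\delta^m$.
4. Deliver $W$.

*Proof of Lemma 1.* Clearly $EW=\phi(\zeta_M)$. It remains to bound the time and $\rho$.

*Time.* Consider R$(t)$ with $t\ge\delta^\eta/(C\Lambda^2)$. The number of moves is binomial with mean $1/\tau\le1/t$, so its $s$th moment is at most $Ct^{-s}$. The gap to the next move is geometric. It is found by bisection, comparing one uniform deviate with powers of $1-h/\tau$, in time $C(1+\log M)^2\le C\delta^{-\eta}$. Hence R$(t)$ obeys the stated time bound.

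The vector $z/(\tau t)$ has integer coordinates, and a move changes each by at most $C\Lambda/t\le C\delta^{-4}$. It therefore stays in a box with at most $C\delta^{-d'(b+4)}$ points. Each point has boundedly many successors. The transition probabilities are obtained arithmetically from the df of a sum of $K$ uniforms, which is piecewise polynomial. Propagating the distribution through $M$ steps gives $\hat v(t)$ exactly in time $C\delta^{-B}$. This time also suffices to compute $\phi(\zeta_M)$. Step 3 thus contributes at most $C\delta^{m-Bs}\le C$ to the $s$th moment.

*Rounding.* In one coordinate, let $\hat V=\lfloor a+S\rfloor-a$ and $V=S-U$, where $a$ is real and $U$ is a further independent uniform deviate. We claim that
$$E\hat V^k=EV^k\qquad(0\le k\le K). \tag{3}$$
Indeed, $E\lfloor a+S\rfloor^k$ is the $K$-fold moving average of the step function $\lfloor a\rfloor^k$. Its $K$th derivative is the $K$th difference of that function, which is constant. So it is a polynomial in $a$, and by the binomial theorem so is $E\hat V^k$. The latter has period one and is therefore constant. If $a$ is made uniform on $[0,1]$, the fractional part of $a+S$ is uniform and independent of $S$. This proves (3).

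A move is $z\mapsto z+\tau(G_i(z)+t\hat V)$, where $\hat V$ now has independent coordinates of this form. Let $\hat P_i$ be the transition operator of step $i$, and let $P_i$ be the operator obtained on replacing $\hat V$ by $V$. With $H=G_i(z)+tV$,
$$P_i\psi(z)=\Big(1-\frac h\tau\Big)\psi(z)+\frac h\tau E\psi(z+\tau H)
=\psi(z)+hE\int_0^1D\psi(z+r\tau H)H\,dr. \tag{4}$$
This makes sense for $0\le t\le1$. Put $v(t)=(P_0\cdots P_{M-1}\phi)(0)$, so that $v(0)=\phi(\zeta_M)$.

By (2) and the chain rule, composition with $z\mapsto z+\tau H$ multiplies $\|\psi\|_j$ by at most $1+C\tau$. The first form of (4) gives
$$\|P_i\psi\|_j\le(1+Ch)\|\psi\|_j\qquad(j\le J). \tag{5}$$
Taylor expansion about $z+\tau G_i(z)$, together with (3), gives
$$\|(\hat P_i-P_i)\psi\|_0\le C(h/\tau)(\tau t)^{K+1}\|\psi\|_{K+1}\le Cht^K\|\psi\|_{K+1}.$$
Now sum the terms $\hat P_0\cdots\hat P_{i-1}(\hat P_i-P_i)P_{i+1}\cdots P_{M-1}\phi$. Since the $\hat P_i$ do not increase suprema, (5) yields
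$$|\hat v(t)-v(t)|\le Ct^K. \tag{6}$$

*Dependence on $t$.* Differentiate the second form of (4) $k\ge1$ times in $t$ and $j$ times in $z$. Each resulting term contains one derivative of $\psi$, of order at most $j+k+1$. Its other factors come from $H$ and from derivatives of $z+r\tau H$. Those involving a $z$-derivative are bounded by $C$. There are at most $k+1$ others, each bounded by $C\Lambda$. Since $k+1\le2k$,
$$\|(\partial_t^kP_i)\psi\|_j\le Ch\Lambda^{2k}\|\psi\|_{j+2k}\qquad(j+2k\le J). \tag{7}$$
In the Leibniz expansion of $v^{(k)}$, at most $CM^l$ terms have exactly $l$ differentiated operators. By (5) and (7), each of these is at most $Ch^l\Lambda^{2k}$ in absolute value. Hence
$$|v^{(k)}(t)|\le C\Lambda^{2k}\qquad(1\le k\le K). \tag{8}$$

Apart from the errors (6) and a sign, $\rho$ is the $K$th difference of $v$ at $0$ with spacing $t$. Therefore
$$|\rho|\le C(\Lambda^2t)^K\le C\delta^{\eta K}\le C\delta^m,$$
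and $|W|\le C$. This proves (a).

For (b), run R$(t)$ once with $t=\delta^\eta/(C_*\Lambda^2)$, and deliver 1 with probability equal to its output. Then $q=\hat v(t)$. By (6) and (8), $|q-v(0)|\le C\Lambda^2t$, which is at most $\delta^\eta/2$ for a suitable constant $C_*\ge1$. ∎

## 3. Application to Differential Equations

For fixed $x\in[0,1]$, the function $t\mapsto y(xt)$ solves (1) with the admissible right side $xf(xt,y)$. Hence $p(x)$ is a number of the form
$$\theta=g(y(1)),\qquad \|g\|_{(\beta)}\le L,$$
where $g$ is available through evaluations. This section constructs an unbiased estimate of $\theta$ which is close to $\theta$ with certainty.

Fix $0<s<\gamma$ and put $a=1/(\alpha+\frac12)$. Choose $0<\eta<1$ so small that $\nu=a+2\eta$ satisfies
$$\nu s<\beta,\qquad \nu\alpha<1. \tag{9}$$
Let $\alpha_0=\min(\alpha,1)$ and $\lambda=2^{-\alpha_0/\beta}\in[\frac12,1)$. For $j\ge0$ put
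$$\delta_j=\lambda^j,\qquad h_j=2^{-j},\qquad\text{so that}\quad h_j\le h_j^{\alpha_0}=\delta_j^\beta\le\delta_j.$$
Every power of $\delta_j$ used below is the $j$th power of a constant. Take $B$ and $J$ from Section 2, with $b=\lceil\beta/\alpha_0\rceil$ and $d'=2d$.

We first need a deterministic approximation. The following is standard (compare [10], [2]).

**Lemma 2.** *For $0<\epsilon\le1$, time $C\epsilon^{-1/\alpha}$ suffices to construct a continuous piecewise polynomial $u$ with $u(0)=0$ and $|u-y|+|u'-y'|\le C\epsilon$. Thereafter $u$ can be evaluated in time $C$.*

*Proof.* Equation (1), differentiated as often as $\alpha$ allows, gives $\|y'\|_{(\alpha)}\le C$. Use cells of length $H=1/\lceil\epsilon^{-1/\alpha}\rceil$, and let $r=\lceil\alpha\rceil$.

On each cell, start from the constant function given by the value at the left end, and make $r$ Picard iterations. In each iteration replace the integrand by its polynomial interpolant at $r$ equally spaced nodes. Let $e$ be the error at the left end and $e_k$ the largest error of iterate $k$. Then $e_0\le e+CH$. The derivative of iterate $k+1$ has error at most $C(e_k+H^\alpha)$, so $e_{k+1}\le e+CH(e_k+H^\alpha)$.

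By induction, $e_k\le C(e+H^{k+1}+H^{\alpha+1})$ for $k<r$. The last iterate thus has derivative error at most $C(e+H^\alpha)$, and its error at the right end is at most $(1+CH)e+CH^{\alpha+1}$. Accumulating over the cells proves the lemma. ∎

Next we smooth in $y$. There is a compactly supported piecewise polynomial $\psi$ of class $C^{J+1}$ such that
$$Q_\delta g(y)=\sum_{k\in\mathbb Z^d}g(\delta k)\,\psi(y/\delta-k)$$
reproduces all polynomials of degree less than $\beta$. One takes a tensor product of finite combinations of shifted B-splines [17]. A value of $Q_\delta g$ takes time $C$.

Write $\Phi=O_\delta(r)$ if $\sup|D^k\Phi|\le Cr\delta^{-k}$ for $0\le k\le J$. Then
$$|Q_\delta g-g|\le C\delta^\beta,\quad Q_{\lambda\delta}g-Q_\delta g=O_\delta(\delta^\beta),\quad DQ_\delta g=O_\delta(1),\quad Q_\delta g=O_\delta(\sup|g|). \tag{10}$$
For the first two statements, subtract from $g$ its Taylor polynomial at the point considered. The remainder is at most $C\delta^\beta$ at the boundedly many nodes that contribute. For the third, subtract the value of $g$ at that point. The fourth is immediate and holds for any bounded $g$.

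Put $f^j(x,\cdot)=Q_{\delta_j}f(x,\cdot)$ and $g^j=Q_{\delta_j}g$, and define
$$y^j_0=0,\qquad y^j_{i+1}=y^j_i+h_jf^j(ih_j,y^j_i),\qquad \theta_j=g^j(y^j_{2^j}).$$
Since $y'$ is Hölder of order $\alpha_0$ and $f$ is Lipschitz in $y$, the usual Gronwall estimate gives
$$|y^j_i-y(ih_j)|\le C\delta_j^\beta,\qquad |\theta_j-\theta|\le C\delta_j^\beta. \tag{11}$$

**Lemma 3.** *For every $j\ge0$, each of the following deviates can be generated in a time satisfying $ET^s\le C\delta_j^{-\nu s}$.*

(a) *A deviate $\Delta_j$ with $E\Delta_j=\theta_{j+1}-\theta_j$ and $|\Delta_j|\le C\delta_j^\beta$.*

(b) *After a deterministic set-up taking time $C\delta_j^{-1/\alpha}$, a deviate $W_j$ with $EW_j=\theta_j$ and $|W_j-\theta|\le C\delta_j$. The set-up also yields a number $\tilde\theta_j$ with $|\tilde\theta_j-\theta|\le C\delta_j$.*

(c) *A Bernoulli deviate whose mean $q_j$ is within $\delta_j^\eta/2$ of $\omega(\theta_j/\delta_j)$ and can be computed exactly in time $C\delta_j^{-B}$. Here $\omega:\mathbb R\to[0,1]$ is any fixed $C^J$ function with finitely many polynomial pieces.*

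*Proof.* Write $\delta=\delta_j$, $h=h_j$, $M=2^j$, $x_i=ih$ and $\Phi_i=f^j(x_i,\cdot)$. Two steps at level $j+1$ amount to one step $y\mapsto y+h\Psi_i(y)$, where
$$\Psi_i(y)=\tfrac12f^{j+1}(x_i,y)+\tfrac12f^{j+1}\big(x_i+\tfrac h2,\ y+\tfrac h2f^{j+1}(x_i,y)\big).$$
We have
$$D\Psi_i=O_\delta(1),\qquad \Psi_i-\Phi_i=O_\delta(\delta^\beta). \tag{12}$$
The first statement follows from (10) and the chain rule, since $h\le\delta$. For the second, make three changes in $\Psi_i$. Removing the displacement $\frac h2f^{j+1}(x_i,y)$ changes it by $O_\delta(h)$, by the integral form of the mean value theorem. Replacing $x_i+\frac h2$ by $x_i$ then changes it by $O_\delta(h^{\alpha_0})$, by the last part of (10). Replacing $f^{j+1}$ by $f^j$ changes it by $O_\delta(\delta^\beta)$.

Take $u$ from Lemma 2, with an $\epsilon\in[\delta,1]$ to be chosen. Put $\Lambda=\epsilon/\delta$, $u_i=u(x_i)$, and
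$$z_i=(y^j_i-u_i)/\delta,\qquad w_i=(y^{j+1}_{2i}-y^j_i)/\delta^\beta.$$
By (11), $|z_i|\le C_0\Lambda$ and $|w_i|\le C_0$ for a constant $C_0\ge1$. The pair $\zeta_i=(z_i,w_i)$ starts at zero and follows an Euler recursion whose field has the components
$$G^{(1)}_i(z)=\delta^{-1}\big[\Phi_i(u_i+\delta z)-(u_{i+1}-u_i)/h\big],$$
$$G^{(2)}_i(z,w)=\delta^{-\beta}\big[\Psi_i(u_i+\delta z+\delta^\beta w)-\Phi_i(u_i+\delta z)\big].$$

Both terms in the first bracket are within $C(\epsilon+\delta|z|)$ of $y'(x_i)$. Thus $|G^{(1)}_i|\le C(\Lambda+|z|)$, and by (10) its derivatives of orders $1,\dots,J$ are bounded by $C$. Also
$$G^{(2)}_i=\delta^{-\beta}(\Psi_i-\Phi_i)(u_i+\delta z)+\int_0^1D\Psi_i(u_i+\delta z+r\delta^\beta w)\,w\,dr. \tag{13}$$
By (12) and $\delta^\beta\le\delta$, this function and its derivatives up to order $J$ are bounded by $C(1+|w|)$.

Let $\chi$ be a compactly supported $C^J$ piecewise polynomial equal to 1 on the unit ball. Multiply $G^{(1)}_i$ by $\chi(z/(C_0\Lambda))$ and $G^{(2)}_i$ by $\chi(w/C_0)$. The sequence $\zeta_i$ is unchanged. The fields now satisfy (2) with $A=C$ and can be evaluated in time $C$, so Lemma 1 applies.

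For (a), take $\epsilon=\delta^{a\alpha}$. Then $\epsilon^{-1/\alpha}=\Lambda^2=\delta^{-a}$, which gives the time bound. Take
$$\phi(z,w)=\chi(w/C_0)\,\delta^{-\beta}\big[g^{j+1}(u_M+\delta z+\delta^\beta w)-g^j(u_M+\delta z)\big].$$
This satisfies (2) by the decomposition used in (13). Put $\Delta_j=\delta^\beta W$.

For (b), take $\epsilon=\delta$, so that $\Lambda=1$. The set-up consists in computing $u$ and $\tilde\theta_j=g^j(u_M)$. Take
$$\phi(z,w)=\chi(z/C_0)\,[g^j(u_M+\delta z)-\tilde\theta_j]/\delta,$$
which satisfies (2) by (10). Put $W_j=\tilde\theta_j+\delta W$.

For (c), take $\epsilon=\delta^{a\alpha}$ and apply Lemma 1(b) to $\phi(z,w)=\omega(g^j(u_M+\delta z)/\delta)$. Again (2) follows from (10). ∎

The levels are combined by sampling one term of a series, as in [16].

**Lemma 4.** *For every $k\ge0$, after the set-up of Lemma 3(b), a deviate $Z_k$ can be generated with*
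$$EZ_k=\theta,\qquad |Z_k-\theta|\le C\delta_k,\qquad ET^s\le C\delta_k^{-\nu s}.$$

*Proof.* Choose $j\ge k$ with probability $\pi_j=(1-\lambda^\beta)(\delta_j/\delta_k)^\beta$, and deliver $W_k+\Delta_j/\pi_j$. The mean telescopes to $\theta$ by (11), and $|\Delta_j/\pi_j|\le C\delta_k^\beta\le C\delta_k$. By (9), $\sum_{j\ge k}\pi_j\delta_j^{-\nu s}\le C\delta_k^{-\nu s}$. ∎

## 4. The Generators

Both parts of Theorem 1 use the following rejection loop, with a suitable constant $c_1>0$.

**Algorithm D.**

1. Generate $X$ uniform on $(0,1)$.
2. Generate a Bernoulli deviate with mean $c_1p(X)$. If it is 0, go to 1.
3. Deliver $X$.

The output has df $F(x)/F(1)$, and the acceptance probability is at least $c_1c$. Suppose that one trial has a bounded $s$th moment of time. The time spent on trial $i$, counted as zero if that trial is not reached, then has $s$th moment at most $C(1-c_1c)^{i-1}$. Hence $ET^s\le C$, by Minkowski's inequality if $s\ge1$ and by subadditivity if $s<1$. Only step 2 remains to be supplied.

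*Proof of Theorem 1(b).* Fix $k$ so large that $|Z_k-\theta|\le c$. Since $c\le\theta=p(X)\le L$, we have $0\le Z_k\le2L$. Accept with probability $Z_k/(2L)$. ∎

When $\theta$ may be small, the level must be matched to its size. Choosing level $k$ with probability of order $\delta_k$ and then making the set-up would add a constant to the $\alpha$th moment for every $k$ with $\delta_k>\theta$. The next algorithm avoids this by a cheap screening test, and then compensates exactly for the test's errors.

*Proof of Theorem 1(a).* Use Section 3 with $s=\alpha$, and suppose $\theta\ge0$. Choose $C_1\ge L$ so that $\theta_k$, $\tilde\theta_k$ and $Z_k$ are all within $e_k=C_1\delta_k$ of $\theta$.

Let $\kappa$ be the least $k$ with $\tilde\theta_k\ge6e_k$. Then $\kappa\ge1$, and $\kappa=\infty$ exactly when $\theta=0$. Since $\lambda\ge\frac12$,
$$\theta<7e_k\quad(k<\kappa),\qquad 5e_\kappa\le\theta<14e_\kappa\quad(\kappa<\infty). \tag{14}$$
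In Lemma 3(c), take $\omega=0$ on $(-\infty,2C_1]$ and $\omega=1$ on $[4C_1,\infty)$. Then
$$q_k\le\delta_k^\eta\quad\text{if }\theta\le e_k,\qquad q_\kappa\ge\tfrac12\quad\text{if }\kappa<\infty. \tag{15}$$
Put $m_k=1+k\lceil B\alpha\rceil$.

**Algorithm B.**

1. Choose $k\ge0$ with probability $(1-\lambda)\delta_k$.
2. Generate $m_k$ independent Bernoulli deviates with mean $q_k$. If all are 0, deliver 0.
3. Compute $\tilde\theta_0,\tilde\theta_1,\dots$, stopping at index $\min(k,\kappa)$. If $k\ne\kappa$, deliver 0.
4. Generate a uniform $U$. If $U\le\frac12$, go to 6. If $U>\frac12+2^{-m_k}$, deliver 0.
5. Compute $r=1-(1-q_k)^{m_k}$. If $U>1/(2r)$, deliver 0.
6. Generate $Z_k$. Deliver 1 with probability $Z_k/(15e_k)$, and otherwise 0.

If $\theta=0$, the output is 0. Otherwise only $k=\kappa$ can give the output 1. For this $k$, step 2 is passed with probability $r$. By (15), $\frac12\le1/(2r)\le\frac12+2^{-m_k}$, so steps 4 and 5 are passed with probability $1/(2r)$. By (14), $0\le Z_\kappa\le15e_\kappa$. The output therefore has mean
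$$(1-\lambda)\delta_\kappa\cdot r\cdot\frac1{2r}\cdot\frac{\theta}{15e_\kappa}=c_1\theta,\qquad c_1=\frac{1-\lambda}{30C_1}.$$

It suffices to bound the $\alpha$th moment of the time for each step separately. Steps 1, 2 and 4 contribute at most $C\sum_km_k^{\alpha+1}\delta_k^{1-\nu\alpha}$, which is finite by (9).

The $\alpha$th power of the time for step 3 is at most $C/\delta_{\min(k,\kappa)}$. There are three ranges of $k$.

- The indices $k\ge\kappa$ contribute at most $C\sum_{k\ge\kappa}\delta_k/\delta_\kappa\le C$.
- The indices $k<\kappa$ with $\theta>e_k$ satisfy $e_k<\theta<7e_k$. There are boundedly many, and each contributes at most $C$.
- The indices with $\theta\le e_k$ pass step 2 with probability at most $m_k\delta_k^\eta$. They contribute at most $C\sum_km_k\delta_k^\eta\le C$.

Given $k=\kappa$, step 5 is reached with probability at most $2^{-m_k}\le\delta_k^{B\alpha}$ and takes time $C\delta_k^{-B}$. Its contribution is bounded. Step 6 contributes at most $C\delta_\kappa^{1-\nu\alpha}\le C$, its set-up having been made in step 3.

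Using Algorithm B with $\theta=p(X)$ in Algorithm D completes the proof. ∎

## 5. Lower Bounds

It is enough to take $d=1$, since further coordinates can be kept at zero. The equations below depend on signs $\sigma_1,\dots,\sigma_n\in\{-1,1\}$, and from now on $S=\sum\sigma_i$. An evaluation of $f(x,y)$ involves at most one sign, whose index is determined by $x$. We say that it *reads* that sign. A *bump* on an interval is a rescaled copy of a fixed nonnegative $C^\infty$ function, supported in the interior of the interval and positive at its midpoint. The constant $\mu_0>0$ will be small and independent of $n$.

*Proof of Theorem 2(a).* Fix a smooth density $p_0$ with $p_0\ge1$ on $[0,\frac13]$ and $p_0=0$ on $[\frac12,1]$. Let $n$ be even. Divide $[0,\frac13]$ into $n$ equal cells, and let $\psi_i$ be a bump of integral 1 on cell $i$. Let $\chi$ be a bump of integral 1 on $[\frac12,1]$. Let $\xi$ be smooth and compactly supported, with $\xi(v)=v$ for $|v|\le1$. With $\varepsilon=\mu_0n^{-\alpha-1}$, put
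$$f(x,y)=p_0(x)+\varepsilon\sum_i\sigma_i\psi_i(x)+\chi(x)\xi(y-1).$$
This is admissible for a fixed large $L$. If $S\ge0$, then $f\in\mathcal N$, with $y(\frac12)=1+\varepsilon S$ and $y(1)=1+e\varepsilon S$. Thus $\Pr(X>\frac12)$ is zero when $S=0$, and at least $\mu_0n^{-\alpha}/2$ when $S=n$.

Suppose that, for $S=n$, the algorithm has positive probability of delivering $X>\frac12$ after reading at most $n/2$ signs. Then with positive probability it does so while reading only within some fixed set of $n/2$ signs. Changing the other signs to $-1$ preserves these runs and makes $S=0$, a contradiction. Hence, for $S=n$,
$$EN^s\ge(n/2)^s\mu_0n^{-\alpha}/2,$$
which is unbounded when $s>\alpha$. ∎

For part (b) we adapt the dyadic decomposition used for the converse theorem in [8].

**Lemma 5.** *Let $s>0$ and $A\ge1$. Suppose that a randomized procedure reads $R$ distinct signs, and that for every $\sigma\in\{-1,1\}^n$ it has $ER^s\le A$ and accepts with probability*
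$$a_0+a_1S+a_2\cos(S/\sqrt n).$$
*Then $|a_2|\le CAn^{-s}$ for $n\ge n_0$, where $C$ and $n_0$ depend only on $s$.*

*Proof.* Let the signs be independent with mean $t$. Let $H_0(t)$ be the probability of accepting with $R\le1$, and let $H_k(t)$, $k\ge1$, be that of accepting with $2^{k-1}<R\le2^k$. Then $0\le H_k(t)\le A2^{-(k-1)s}$ on $[-1,1]$. Summing over the possible readings shows that $H_k$ is a nonnegative combination of the polynomials $(1+t)^i(1-t)^l$ with $i+l\le2^k$.

For complex $t$ with $|t|\le2^{-k/2-1}$,
$$|1\pm t|\le(1\pm\operatorname{Re}t)(1+2^{-k})^{1/2}.$$
Hence $|H_k(t)|\le e^{1/2}H_k(\operatorname{Re}t)\le CA2^{-ks}$ on that disk. Fix an even integer $m>2s$. By Cauchy's estimate, the coefficient of $t^m$ in $H_k$ has modulus at most $CA2^{k(m/2-s)}$. Only indices with $2^k<2n$ occur, so the coefficient in $\sum H_k$ has modulus at most $CAn^{m/2-s}$.

On the other hand, for real $t$ and $w=n^{-1/2}$,
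$$\sum_kH_k(t)=a_0+a_1nt+a_2\operatorname{Re}\,(\cos w+\sqrt{-1}\,t\sin w)^n.$$
The coefficient of $t^m$ has modulus $|a_2|\binom nm\cos^{n-m}w\,\sin^mw$. The factor multiplying $|a_2|$ is asymptotic to $e^{-1/2}n^{m/2}/m!$, and the lemma follows. ∎

*Proof of Theorem 2(b).* We define $f$ separately over each interval $I_j=[2^{-j},2^{1-j}]$, $j\ge1$, using a separate block of signs. For this interval put
$$\ell=2^{-j},\qquad n=2^{j^2},\qquad \mu=\mu_0\ell^{\beta+2},\qquad \varepsilon=\mu n^{-\alpha-1},\qquad r=\varepsilon\sqrt n.$$

Divide each of the two outer thirds of $I_j$ into $n$ equal cells. Let $\psi_i$ be a bump of integral 1 on cell $i$ of the first third, minus such a bump on cell $i$ of the last third. Over the outer thirds put
$$f(x,y)=1+\varepsilon\sum_i\sigma_i\psi_i(x).$$
Here $f$ does not depend on $y$, and $\|f-1\|_{(\alpha)}\le C\varepsilon(n/\ell)^{\alpha+1}\le C\mu_0$.

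Let $\chi$ be a bump on the middle third, equal to 1 at the midpoint $x_j$, and let $\varphi(z)=\mu r^\beta\cos(z/r)$. Over the middle third define $f$ by
$$f\big(x,\ x+z+\chi(x)\varphi(z)\big)=1+\chi'(x)\varphi(z),\qquad z\in\mathbb R. \tag{16}$$
Since $\|\varphi\|_{(\beta)}\le C\mu$, the functions $\chi\varphi$ and $\chi'\varphi$ have joint $\beta$-norm at most $C\mu\ell^{-\beta-2}=C\mu_0$. For small $\mu_0$, the equation $y=x+z+\chi(x)\varphi(z)$ has a unique Lipschitz solution $z(x,y)$, by contraction. Differentiating implicitly when $\beta>1$, we get $\|z(x,y)-y+x\|_{(\beta)}\le C$. So (16) defines $f$, and $\|f-1\|_{(\beta)}\le C\mu_0$ over the middle third.

The function $f-1$ vanishes near the edges of all these strips. With $f(0,y)=1$, the pieces therefore join to an admissible $f\ge\frac12$, for every choice of signs.

Follow the solution across $I_j$, starting on the line $y=x$. The first third changes $y-x$ from $0$ to $\varepsilon S$. Over the middle third, (16) gives $y=x+\varepsilon S+\chi(x)\varphi(\varepsilon S)$. The last third returns $y-x$ to zero. These arcs join to give the unique solution of (1). Thus $f\in\mathcal P$, $y(1)=1$, and an exact algorithm has
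$$\Pr(X\le x_j)=x_j+\varepsilon S+\mu^{\beta+1}n^{-\gamma}\cos(S/\sqrt n). \tag{17}$$

Give the set of all infinite choices of signs its compact product topology. When the algorithm's random inputs are fixed, any finite initial part of a run depends on finitely many signs. So $N$ is lower semicontinuous in the signs, and by Fatou's lemma each set $\{EN^s\le A\}$ is closed.

Let $s>\gamma$ and $A\ge1$, and suppose that this set has an interior point. For every large $j$, the signs in block $j$ can then be varied freely, the others being fixed, without leaving the set. Lemma 5 and (17) give
$$(\mu_02^{-j(\beta+2)})^{\beta+1}\,2^{j^2(s-\gamma)}\le CA$$
for all large $j$, which is false. The set is therefore nowhere dense.

By Baire's theorem, some choice of signs lies outside all these sets with $s=\gamma+1/i$ and positive integers $i$ and $A$. For the corresponding $f$, every moment of order greater than $\gamma$ is infinite. ∎

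## 6. Examples

Suppose that a df on $[0,1]$ satisfies $F'=f(x,F)$, $F(0)=0$, where $f$ is Lipschitz on the unit square with known bounds. Extend $f$ by truncating its second argument to $[0,1]$. Algorithms D and B then generate this distribution in bounded expected time, even if its density vanishes on intervals that are not known in advance.

With a known positive lower bound on the density, any moment of order below $3/2$ can be bounded. Under the hypotheses of Theorem 2, however, every algorithm exact on the Lipschitz class $\mathcal P$ has an infinite second moment for some equation. Additional smoothness raises the threshold quadratically. For $\alpha=\beta=2$ it is $5$, and for $\alpha=\beta=3$ it is $21/2$, where deterministic bounds give $2$ and $3$.

Algorithm B applies to any nonnegative $\theta$ of the form considered in Section 3. Take, for instance, a nonlinear Markov chain on $d$ states over the time interval $[0,1]$. Its law $\pi(t)$ solves $\pi'=\pi R(t,\pi)$ from a given initial law, and it jumps from $i$ to $j$ at rate $R_{ij}(t,\pi(t))$. Assume that the rates are Lipschitz with known bounds. Composing the right side with the projection onto the simplex and shifting the origin gives an admissible equation.

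For each pair $i\ne j$, generate a Poisson process of rate $1/c_1$, using von Neumann's exponential deviates. Retain a point at time $t$ with probability $c_1R_{ij}(t,\pi(t))$, by Algorithm B. Draw the initial state, and jump to $j$ at each retained point of the pair $(i,j)$ at which the state is $i$. This produces an exact path in bounded expected time, although $\pi(t)$ is never computed exactly.

Two cases are not settled here: the moment of order exactly $\gamma$ on $\mathcal P$, and right sides that are merely measurable in $x$. The algorithms have not been implemented, and the extrapolation makes their constants very large. When a suitable power series is known, the methods of [5] and [14] remain the practical choice.
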